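# Resilient Distributed Field Recovery on a Need-to-Know Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed field recovery, each agent wants a few components of a large field. We ask when the agents can obtain these components, under attack, without learning the others. We consider noiseless linear measurements, an adversary who alters $s$ measurements and hijacks $f$ agents, a synchronous $(2f+1)$-connected network of private links, and an arbitrary family of curious coalitions. Leakage is limited to a level $\epsilon$ in total variation, and the limit must hold however many measurements are altered or links are dead. We prove that each agent's optimal error is zero, a positive constant times $1/\epsilon$, or infinite, and we give a linear-algebraic test that decides which. Without hijacking and with all coalitions allowed, the test is governed by the kernel of the censored Laplacian of Chen, Kar, and Moura. Their connectivity hypothesis is then exactly the condition under which confidentiality costs no accuracy, whatever the sensors. An example shows that the test no longer applies if confidentiality is required only within the attack budget.

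## 1. Introduction

Networks that monitor large environments often have many owners. Neighboring utilities measure parts of one power grid, and robots from different operators map parts of one site. Each participant needs help from the others to recover its own surroundings, especially when some sensors are compromised. It need not be entitled to the rest of the field.

Chen, Kar, and Moura [1] model this situation by giving each agent an *interest set* of field components. Agents *censor* messages, keeping only the components they share with the sender, and the agents interested in any one component are assumed to induce a connected subgraph. Censorship is introduced there to reconcile different objectives, and it does not keep secrets: Section 5.1 gives a network in which one agent reconstructs the entire field from censored messages. This paper treats interest sets as access rights. When can an agent recover its own components resiliently, while no coalition learns a component that none of its members is interested in?

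We answer this question on $(2f+1)$-connected networks with $f$ hijacked agents and $s$ altered measurements, for confidentiality that survives arbitrary measurement corruption and dead links. The coalitions' vertex cuts define a subspace of local states, which we call the *split space*. An agent can recover exactly, at any positive leakage level, if and only if its components are identifiable when the field is replaced by an arbitrary element of that space. Otherwise every protocol has error at least of order $1/\epsilon$. The optimal protocol uses global knowledge and exhaustive decoding. In the setting of [1], with one extra step-size condition, we also show that the recursion of [1] becomes confidential, and still converges, if senders do the censoring and the initial state is random.

Prior work on field recovery [1–3], and on assigning copies of variables to agents [4], assumes connected subgraphs and studies convergence. Centralized identifiability under $s$ attacks is characterized by deleting $2s$ measurements, for the whole parameter [5] and for parts of it [6]. Zero-sum masks give private optimization [7] and private solution of linear equations [8] against passive coalitions that do not disconnect the network. Reference [9] combines privacy and resilience for average consensus. These works protect the agents' inputs while computing a common output. We protect field components, the outputs differ between agents, and coalitions may disconnect the network.

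In cryptography, [10, 11] study private computation on incomplete networks against a single curious party, and [12] characterizes the networks that support oblivious transfer. Secure message transmission [13, 14] is close to our problem with one component, one sensing agent, and one receiver. To our knowledge, the split space and the resulting characterization are new. The tools we use are known: relaying along disjoint paths [15], zero-sum masks [7], dispute control with random linear checks [16], and the Hellinger cut-and-paste inequality [17].

Section 2 gives the model. Section 3 presents the protocol and the main result, which Section 4 proves from three lemmas. Section 5 gives examples, and Section 6 concludes. The remaining proofs are in the appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\mathrm{TV}$ is total variation distance. We reserve the word *component* for the field and call the connected components of a graph its *pieces*. A link *touches* a set of agents if it has an endpoint in that set. We use the standard bound

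$$\mathrm{TV}\big(\mathsf N(0,\sigma^2I),\mathsf N(h,\sigma^2I)\big)\le \|h\|/(2\sigma). \tag{1}$$

## 2. Background

A set $V$ of $N\ge2$ agents communicates over an undirected graph $G=(V,E)$ and measures a field $\theta\in\mathbb R^M$. Agent $n$ has neighborhood $\Omega_n$ and interest set $\mathcal I_n$. The nonempty set $\mathcal J_m$ of agents interested in component $m$ induces the subgraph $G_m$. As in [1], an agent measures only components in its interest set:

$$y_n=H_n\theta_{\mathcal I_n}+a_n ,$$

where $a_n$ is the attack. An agent may have no measurements. We assume neither global observability nor connectivity of the $G_m$.

Let $\mathcal X=\prod_n\mathbb R^{\mathcal I_n}$ be the space of stacked local states. Put $\iota\theta=(\theta_{\mathcal I_n})_n$, $\mathcal X_0=\iota\mathbb R^M$, and $\mathbf H=\operatorname{blkdiag}(H_1,\dots,H_N)$, so that

$$\mathbf y=\mathbf H\iota\theta+\mathbf a\in\mathbb R^P .$$

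For $U\subseteq V$, let $\mathbf 1_{m,U}\in\mathcal X$ equal $1$ in the entries $(n,m)$ with $n\in U\cap\mathcal J_m$, and $0$ elsewhere. The censored Laplacian of [1] acts on $\mathcal X$ by

$$[\mathbf Lx]_{n,m}=\sum_{l\in\Omega_n\cap\mathcal J_m}(x_{n,m}-x_{l,m}).$$

A *protocol* runs in synchronous rounds. The agents know $G$, the interest sets, and $\mathbf H$. They have independent private randomness and send real vectors over private links. An agent's *view* consists of its measurements, its random numbers, and its messages. Its next messages and its output $\hat x_n$ are Borel functions of its view. Runs may be infinite, so iterative algorithms are included. A *dead* link delivers nothing throughout the run.

An *$(f,s)$-attack* hijacks a fixed set $B$ of at most $f$ agents and chooses $\mathbf a$ with at most $s$ nonzero entries outside the rows of $B$. Hijacked agents behave arbitrarily. They may know $\theta$, but they do not see the private randomness or the links of other agents.

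Fix a nonempty family $\mathcal C$ of coalitions of agents, closed under taking subsets. A pair $(C,m)$ is *protected* if $C\in\mathcal C$ and $C\cap\mathcal J_m=\emptyset$.

**Definition 1.** A protocol is *$\epsilon$-confidential* if the following holds for every protected pair $(C,m)$, every set of dead links, and every strategy of $C$, when the agents outside $C$ follow the protocol. For all $\mathbf y\in\mathbb R^P$ and $\delta\in\mathbb R$, the laws of the joint view of $C$ under the data $\mathbf y$ and $\mathbf y+\delta\mathbf H\mathbf 1_{m,V}$ are within $\epsilon|\delta|$ in total variation.

The second data vector results from changing $\theta_m$ by $\delta$. Thus $C$ can distinguish two fields $\theta,\theta'$ that agree on its members' interest sets with advantage at most $\epsilon\|\theta-\theta'\|_1$. The attack vector is not treated as a secret. We quantify over all $\mathbf y$ and all dead links so that an overwhelming attack or a broken radio, which may prevent recovery, cannot also cause disclosure. Section 5.3 shows that the quantifier over $\mathbf y$ matters.

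The *optimal error* $R_v(\epsilon)$ of agent $v$ is the infimum of the numbers $\rho$ for which some $\epsilon$-confidential protocol achieves

$$\Pr\big(\|\hat x_v-\theta_{\mathcal I_v}\|\le\rho\big)\ge 3/4$$

for every field and every $(f,s)$-attack that does not hijack $v$, with no dead links.

## 3. Confidential Resilient Field Recovery

For a link set $F\subseteq E$, define the *split space*

$$\Lambda(F)=\operatorname{span}\big\{\mathbf 1_{m,U}:\ (C,m)\text{ protected},\ U\text{ a piece of }(V,F)-C\big\}.$$

Taking $C=\emptyset$ gives $\mathcal X_0\subseteq\Lambda(F)$. Deleting links refines the pieces, so it can only enlarge $\Lambda(F)$.

### 3.1 Algorithm Description

Assume that $G$ is $(2f+1)$-vertex-connected. We describe the protocol that serves one agent $v$. This agent takes part like every other agent and also acts as *coordinator*. Messages to and from the coordinator travel along $2f+1$ internally disjoint paths and are decoded by majority [15]. Messages sent to the coordinator are called *reports*.

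The protocol has $|E|+1$ sessions, each with fresh randomness. The coordinator maintains a link set $F$, initially $E$. Let $W$ be the orthogonal projector onto $\Lambda(F)^\perp$, and write $Wx=\sum_nW_nx_n$. Each agent uses the version of $F$ that it receives. Except in the comparisons of Step 1, missing or malformed values are read as zero or as the empty set.

**Step 1 – Announcement:** The coordinator sends $F$ to all agents. For $N$ rounds, each running agent sends the value it received to its neighbors in $F$. An agent *stops* at the end of the first round in which one of these neighbors fails to send it the same value. It reports that round and that link. For the rest of the session it only relays the coordinator's traffic.

**Step 2 – Masking:** Each running agent $n$ draws $r_n,r_n'\in\mathbb R^{\mathcal I_n}$. For each neighbor $l$ in $F$, it draws $g_{nl},g_{nl}'\in\mathcal X$ and sends them to $l$. All entries are independent $\mathsf N(0,\sigma^2)$. With $q_{nl}=g_{nl}-g_{ln}$ and $q'_{nl}=g'_{nl}-g'_{ln}$, it reports

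$$z_n=y_n+H_nr_n,\qquad p_n=W_nr_n+\sum_lq_{nl},\qquad p_n'=W_nr_n'+\sum_lq_{nl}' .$$

An agent with no link in $F$ has $W_n=0$, and the coordinator sets its $p_n$ and $p_n'$ to zero.

**Step 3 – Challenge:** The coordinator draws $c$ uniformly from $[0,1]$ and announces it as in Step 1, using the same links and numbering the rounds $N+1,\dots,2N$. A challenge outside $[0,1]$ is malformed. Each agent that is still running reports

$$\bar r_n=r_n'+cr_n,\qquad \bar q_{nl}=q_{nl}'+cq_{nl}.$$

**Step 4 – Audit:** The coordinator applies the first of these rules that is triggered.

1. If agents report stopping at one of their links in $F$, delete the link named in a report with the earliest round.
2. If $\bar q_{nl}+\bar q_{ln}\ne0$ for a link of $F$, delete that link.
3. If $p_n'+cp_n\ne W_n\bar r_n+\sum_l\bar q_{nl}$ for some $n$, delete the links of $n$.

The session *succeeds* if no rule is triggered.

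**Step 5 – Decoding:** Using the first successful session, $v$ finds a set $\hat B\not\ni v$ of at most $f$ agents and a state $x\in\mathcal X$ such that

- every deleted link touches $\hat B$;
- $Wx=\sum_np_n$;
- $\mathbf Hx-\mathbf z$ has at most $s$ nonzero entries outside the rows of $\hat B$.

It outputs $\hat x_v=x_v-r_v$. This step searches through finitely many linear systems. We assume exact arithmetic and make no claim of computational efficiency.

### 3.2 Main Result: The Price of Confidentiality

Let $B,B'\subseteq V\setminus\{v\}$ have at most $f$ agents each. A state $e\in\mathcal X$ is a *$(B,B')$-ambiguity for $v$* if $e_v\ne0$ and $\mathbf He$ has at most $2s$ nonzero entries outside the rows of $B\cup B'$. Let $E_{B,B'}$ be $E$ with the links that touch both $B$ and $B'$ removed.

**Theorem 1.** *Let $G$ be $(2f+1)$-vertex-connected and let $\epsilon>0$. Each agent $v$ falls into exactly one of the following cases.*

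**(a)** *For all $B,B'$, no $(B,B')$-ambiguity for $v$ lies in $\Lambda(E_{B,B'})$. Then $R_v(\epsilon)=0$.*

**(b)** *Some $(B,B')$-ambiguity for $v$ lies in $\Lambda(E_{B,B'})$, but no ambiguity for $v$ lies in $\mathcal X_0$. Then $R_v(\epsilon)=\kappa_v/\epsilon$, where $0<\kappa_v<\infty$ does not depend on $\epsilon$.*

**(c)** *Some ambiguity for $v$ lies in $\mathcal X_0$. Then $R_v(\epsilon)=\infty$, even if confidentiality is not required.*

*Moreover, one $\epsilon$-confidential protocol with $O(N^2|E|)$ rounds gives every non-hijacked agent in case (a) its exact components with probability one, under every $(f,s)$-attack.*

Case (c) is the familiar failure of identifiability [5, 6]. The new content is the boundary between (a) and (b). For $f=0$, the theorem applies to every connected network and involves only $\Lambda(E)$.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

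1. *If $\mathcal C$ contains all coalitions, then $\Lambda(F)$ consists of the states in which the two ends of each link of $F$ agree on their shared components. In particular, $\Lambda(E)=\ker\mathbf L$.*
2. *If $G_m-B$ is connected or empty for every $m$ and every $|B|\le f$, then case (b) does not occur, for any $\mathcal C$, $\mathbf H$, or $s$.*
3. *Suppose that $\mathcal C$ contains all coalitions and that, for some $m$ and $|B|\le f$, the graph $G_m-B$ has a piece $K$ with $|\mathcal J_m\setminus K|\ge2f+1$. Then, for every $s$, some $\mathbf H$ puts the agents of $K$ in case (b).*

For $f=0$, the hypothesis of part 2 is the connectivity assumption of [1], and the graph condition in part 3 is its negation. Part 1 then shows that message censorship is optimal for identifiability against all coalitions. If the measurements and the constraints $\mathbf Lx=0$ leave an agent's components ambiguous, no confidential protocol recovers them exactly.

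With hijacking, part 2 asks each $G_m$ to survive only $f$ deletions, although $G$ must survive $2f$. This parallels secure transmission with a public channel, where one honest path suffices [14].

## 4. Performance Analysis

The analysis rests on three lemmas, which are proved in the appendix. The first applies to every confidential protocol. It shows that hiding a global change of one component also hides a change on one side of a cut.

**Lemma 1.** *Suppose that all agents follow an $\epsilon$-confidential protocol and that the set of live links is $F$. Let $(C,m)$ be protected, and let $U$ be a union of pieces of $(V,F)-C$. For all $\mathbf y$ and $\delta$, the laws of the joint view of $V\setminus U$ under $\mathbf y$ and $\mathbf y+\delta\mathbf H\mathbf 1_{m,U}$ are within $2\sqrt{\epsilon|\delta|}$ in total variation.*

The other two concern the protocol of Section 3.1.

**Lemma 2.** *Consider an $(f,s)$-attack with hijacked set $B\not\ni v$, and no dead links. Every deleted link touches $B$, and some session succeeds. With probability one, in the first successful session the vectors $(r_n)_{n\notin B}$ extend to some $r\in\mathcal X$ with $Wr=\sum_np_n$.*

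**Lemma 3.** *The protocol is $\epsilon$-confidential for $\epsilon=N(|E|+1)/\sigma$.*

**Proof of Theorem 1.** The cases are exclusive and exhaustive because $\mathcal X_0\subseteq\Lambda(E_{B,B'})$.

*Exact recovery in case (a).* Take $r$ from Lemma 2 and put $x^*=\iota\theta+r$. Since $W\iota\theta=0$, the pair $(B,x^*)$ meets the requirements of Step 5. Let $(\hat B,x)$ be the pair that $v$ finds, and put $e=x-x^*$.

Every deleted link touches both $B$ and $\hat B$, so $E_{B,\hat B}\subseteq F$. Since $We=0$, we have $e\in\Lambda(F)\subseteq\Lambda(E_{B,\hat B})$. Also, $\mathbf He$ has at most $2s$ nonzero entries outside the rows of $B\cup\hat B$. In case (a) this forces $e_v=0$, so $\hat x_v=\theta_{\mathcal I_v}$.

Run the protocol for each $v$ in turn with $\sigma=N^2(|E|+1)/\epsilon$. The bounds of Lemma 3 add over the $N$ runs, so the combined protocol is $\epsilon$-confidential. Each session takes $O(N)$ rounds.

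*Lower bounds in cases (b) and (c).* Let $e\in\Lambda(F)$ be a $(B,B')$-ambiguity for $v$, where $F=E_{B,B'}$. Expand $e$ in the generators of $\Lambda(F)$. Whenever a generator's piece $U$ contains $v$, substitute $\mathbf 1_{m,U}=\mathbf 1_{m,V}-\mathbf 1_{m,V\setminus(U\cup C)}$. This gives

$$e=\iota\theta'+\sum_{j=1}^k\delta_j\mathbf 1_{m_j,U_j},\qquad v\notin U_j,\quad\delta_j\ne0,$$

with each $U_j$ as in Lemma 1. In particular, $\theta'_{\mathcal I_v}=e_v$. In case (c), choose $e\in\mathcal X_0$ and $k=0$.

Write $\mathbf He=\mathbf a-\mathbf a'$, where $\mathbf a$ has at most $s$ nonzero entries outside the rows of $B$, and $\mathbf a'$ has at most $s$ outside the rows of $B'$. For $\lambda>0$, consider two scenarios:

- the field is $0$, the attack vector is $\lambda\mathbf a$, and $B$ is hijacked;
- the field is $\lambda\theta'$, the attack vector is $\lambda\mathbf a'$, and $B'$ is hijacked.

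In both, the hijacked agents follow the protocol, except that they neither send nor listen on links outside $F$. Each such link touches both $B$ and $B'$. So, for $v$, either scenario is a run in which everyone follows the protocol and the live links are $F$.

The two data vectors differ by $\lambda\sum_j\delta_j\mathbf H\mathbf 1_{m_j,U_j}$. Applying Lemma 1 $k$ times, the two laws of the view of $v$ are within

$$\sum_{j=1}^k2\sqrt{\epsilon\lambda|\delta_j|}. \tag{2}$$

If a protocol achieved an error $\rho<\lambda\|e_v\|/2$, its output would separate these laws by at least $1/2$. In case (b), a choice $\lambda=\mathrm{const}/\epsilon$ makes (2) equal to $1/4$, so $R_v(\epsilon)\ge\lambda\|e_v\|/2>0$. In case (c), the two laws coincide for every $\lambda$ and every protocol, so no finite error is achievable.

*Upper bound in case (b).* Let the agents report $\mathbf y+\nu$ to $v$, where $\nu\sim\mathsf N(0,\sigma^2I)$. By (1), this is $\epsilon$-confidential for large enough $\sigma$. Agent $v$ discards the rows of at most $f$ other agents and at most $s$ further rows, and fits $\hat\theta$ by least squares. It chooses the discarded rows to minimize the residual.

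The true choice has residual at most $\|\nu\|$. Hence $\mathbf H\iota(\hat\theta-\theta)$ has norm at most $2\|\nu\|$ on the rows that are neither discarded, altered, nor hijacked. Since $\mathcal X_0$ contains no ambiguity for $v$, a field annihilated by these rows vanishes on $\mathcal I_v$. There are finitely many such row sets, so the error is at most a constant times $\|\nu\|$. Thus $R_v(\epsilon)<\infty$.

Finally, multiplying the data by $\lambda>0$ and dividing the output by $\lambda$ turns leakage $\epsilon$ and error $\rho$ into $\lambda\epsilon$ and $\rho/\lambda$. Therefore $R_v(\epsilon)=R_v(1)/\epsilon$. ∎

**Proof of Corollary 1.** For any protected $(C,m)$ and any piece $U$ of $(V,F)-C$, the set $U\cap\mathcal J_m$ is a union of pieces of the graph that $F$ induces on $\mathcal J_m$. The coalition $V\setminus\mathcal J_m$ produces each of these pieces separately. This proves part 1.

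For part 2, all links of $G_m-B$ belong to $E_{B,B'}$. So the $m$-entries of any $e\in\Lambda(E_{B,B'})$ are constant on $\mathcal J_m\setminus B$. Thus $e$ agrees outside $B$ with an element of $\mathcal X_0$, and that element is an ambiguity whenever $e$ is.

For part 3, let every agent measure each of its components directly $2s+1$ times, except that the agents of $K$ do not measure $m$. For $v\in K$, no ambiguity lies in $\mathcal X_0$: agent $v$ measures its other components itself, and at least $2f+1$ agents measure $m$. However, $\mathbf 1_{m,K}\in\Lambda(E_{B,B})$ and $\mathbf H\mathbf 1_{m,K}=0$. ∎

## 5. Examples

Throughout this section, $f=0$ and the measurement rows have unit norm.

### 5.1 The censored recursion

The algorithm of [1] starts from $x(0)=0$ and iterates

$$x(t+1)=x(t)-\beta_t\mathbf Lx(t)+\alpha_t\mathbf H^\intercal\operatorname{sat}_{\gamma_t}\!\big(\mathbf y-\mathbf Hx(t)\big). \tag{3}$$

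Here $\operatorname{sat}_\gamma$ clips each entry to $[-\gamma,\gamma]$. The weights $\alpha_t,\beta_t,\gamma_t$ are positive multiples of $(t+1)^{-\tau_1},(t+1)^{-\tau_2},(t+1)^{-\tau_\gamma}$, with $0<\tau_2<\tau_1<1$ and $0<\tau_\gamma<\tau_1-\tau_2$.

This algorithm can leak everything, even if only shared entries are transmitted. On a path, let agent $n<N$ have $\mathcal I_n=\{n,n+1\}$ and measure $(\theta_n-\theta_{n+1})/\sqrt2$. Let agent $N$ have $\mathcal I_N=\{N\}$ and measure $\theta_N$. With no attack and a sufficiently small field, nothing saturates in the first $2N$ iterations.

In the ordering $(1,1),(1,2),(2,2),(2,3),\dots$, the iteration matrices are tridiagonal with positive entries next to the diagonal. So, for $k\ge2$, the entry $x_{2,2}(2k-3)$ is a linear function of $y_1,\dots,y_k$ with a nonzero coefficient on $y_k$. Agent 1 receives these entries and can solve for $\mathbf y$, and hence for all of $\theta$.

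A random initial state removes the leak. Let $\mathcal H_{\mathcal A}$ and $\mathcal H_{\mathcal N}$ be the attacked and unattacked rows of $\mathbf H\iota$.

**Proposition 1.** *Run (3) from $x(0)\sim\mathsf N(0,\sigma^2I)$. Let each agent send a neighbor only their shared entries, and omit silent neighbors from $\mathbf L$. This protocol is $\sqrt N/(2\sigma)$-confidential against all coalitions. If, in addition, every $G_m$ is connected, $\tau_1+\tau_\gamma\le1$, and the resilience condition of [1] holds,*

$$\lambda_{\min}(\mathcal H_{\mathcal N}^\intercal\mathcal H_{\mathcal N})>\Delta_{\mathcal A}:=\max_{\|w\|_\infty\le1}\|\mathcal H_{\mathcal A}^\intercal w\|,$$

*then $x(t)\to\iota\theta$ for every value of $x(0)$.*

The condition $\tau_1+\tau_\gamma\le1$ is not listed in [1], but recovering all fields requires it for any initialization. Without it, $\sum_t\alpha_t\gamma_t<\infty$, and the projection of $x(t)$ onto $\ker\mathbf L$ travels a distance bounded independently of the field.

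### 5.2 Crossing coalitions

For a restricted family $\mathcal C$, the split space need not come from a partition of the agents. Take a ring of eight agents and a scalar field that interests only the odd agents. Let $\mathcal C$ consist of $\{2,6\}$, $\{4,8\}$, and their subsets. The cuts split the odd agents into consecutive pairs, so

$$\Lambda(E)=\{x:\ x_1-x_3+x_5-x_7=0\}.$$

Let $s=0$, and give agent 7 no sensor. If agents 1, 3, and 5 all measure the field, agent 7 is in case (a). If only one or two of them do, it is in case (b). Sensors that add nothing to identifiability can therefore be necessary for confidential recovery.

### 5.3 Confidentiality within the attack budget only

For $f=0$, the lower bound in Theorem 1(b) uses neither dead links nor deviating coalitions. It does use confidentiality at every data vector, and this cannot be dropped.

**Proposition 2.** *There is a ring of 12 agents, with $s=1$ and all coalitions allowed, in which every agent is in case (b) and yet the following holds. Some protocol gives every agent its exact components whenever at most one measurement is altered. For such data, with no dead links and with coalitions that follow the protocol, it satisfies the inequality of Definition 1 with $\epsilon=0$.*

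*Proof.* The field is $(u,\theta_1,\theta_2,\theta_3)$. All agents are interested in $u$. All are interested in $\theta_j$ except the antipodal pair $C_j=\{2j,2j+6\}$, which cuts the ring into arcs $K_j^0$ and $K_j^1$. For $i\ne j$, each arc $K_i^\alpha$ meets each arc $K_j^\beta$.

One agent of $K_j^\alpha$ measures $w_j^\alpha=\theta_j+\alpha u$ three times, up to normalization. Agent 1 also measures $u$ twice. A nonzero field makes some $w_j^\alpha$ nonzero, so $\mathcal X_0$ contains no ambiguity. Now let $e$ have all $u$-entries equal to $1$ and $\theta_j$-entries equal to $-\alpha$ on $K_j^\alpha$. Then $e\in\ker\mathbf L$, and $\mathbf He$ has two nonzero entries. So every agent is in case (b).

In the protocol, each $w_j^\alpha$ is found by majority and passed along its own arc. Agent 1 sends its two readings $u_0,u_1$ to everyone. If they agree, they equal $u$. Otherwise $u=u_b$ for an unknown bit $b$, and the agents of $K_j^\alpha$ compute

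$$X_j^\alpha=\left\lfloor\frac{w_j^\alpha-\alpha u_0}{u_1-u_0}\right\rfloor \bmod 2 .$$

Modulo 2, we have $X_j^0+X_j^1=b$, and therefore

$$\sum_{i<j}\ \sum_{\alpha,\beta}X_i^\alpha X_j^\beta=3b^2=b .$$

Assign each product to an agent of $K_i^\alpha\cap K_j^\beta$, and let the ends of each link share a uniform random bit. Every agent publishes the sum of its products and its two link bits. The published bits add up to $b$. All agents now know $u$, and hence their own components.

For confidentiality, it suffices to consider $C_j$ and $\theta_j$. Given the rest of this coalition's view, the bits published on each arc $K_j^\alpha$ are uniform subject to their sum, independently for the two arcs. The only part of that sum which involves $\theta_j$ is

$$X_j^\alpha\sum_{i\ne j}(X_i^0+X_i^1)=X_j^\alpha(b+b)=0 .$$

So the law of the view does not depend on $\theta_j$. ∎

## 6. Conclusion

We treated the interest sets of distributed field recovery as access rights. On $(2f+1)$-connected networks, and for confidentiality that survives arbitrary measurement corruption and dead links, the split space determines whether an agent's optimal error is zero, proportional to $1/\epsilon$, or infinite. Against all coalitions and without hijacking, the split space is the kernel of the censored Laplacian. We have not characterized recovery with hijacked agents on less connected networks, or under the weaker requirement of Section 5.3.

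## A. Proofs of Lemmas 1–3 and Proposition 1

### A.1 Proof of Lemma 1

Put $U^*=V\setminus(U\cup C)$ and fix a horizon $T$. For $i,j\in\{0,1\}$, let $P_{ij}$ be the law of the messages delivered on links touching $C$ during the first $T$ rounds, when the data are

$$\mathbf y+\delta\mathbf H\big(i\,\mathbf 1_{m,U}+j\,\mathbf 1_{m,U^*}\big).$$

Since $C\cap\mathcal J_m=\emptyset$, confidentiality gives $\mathrm{TV}(P_{00},P_{11})\le\epsilon|\delta|$.

The groups $U$, $U^*$, and $C$ have independent randomness and interact only through these messages. Given the earlier messages, their random numbers remain independent, and the law of each group's next messages depends only on its own data. In each round, dominate the two conditional laws of $U$ by their average, and do the same for $U^*$. Multiplying the conditional densities shows that $P_{ij}$ has a density of the form $\phi_i\psi_j$ with respect to a common measure.

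The affinity $\operatorname{Aff}(P,Q)=\int\sqrt{dP\,dQ}$ satisfies

$$1-\operatorname{Aff}\le\mathrm{TV}\le\sqrt{2(1-\operatorname{Aff})}.$$

As in [17], the inequality $\psi_0+\psi_1\ge2\sqrt{\psi_0\psi_1}$ gives

$$\operatorname{Aff}(P_{00},P_{10})+\operatorname{Aff}(P_{01},P_{11})=\int\sqrt{\phi_0\phi_1}\,(\psi_0+\psi_1)\ge2\operatorname{Aff}(P_{00},P_{11})\ge2-2\epsilon|\delta| .$$

Affinities are at most $1$. Hence $1-\operatorname{Aff}(P_{00},P_{10})\le2\epsilon|\delta|$, and so $\mathrm{TV}(P_{00},P_{10})\le2\sqrt{\epsilon|\delta|}$.

Given these messages, the conditional law of the random numbers drawn outside $U$ does not depend on $i$. The same bound therefore holds for the joint view of $V\setminus U$ up to round $T$. Total variation for an infinite run is the supremum over finite horizons. ∎

### A.2 Proof of Lemma 2

Call the agents outside $B$ honest. Majority decoding makes all messages between the coordinator and honest agents reliable.

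Suppose that rule 1 deletes a link $\{n,l\}$ on the report of $n$, and that both ends are honest. They received the same announcements. So $l$ can have failed to send the right value only by stopping in an earlier round. It then reported that round, which contradicts the choice of the earliest report.

If rule 1 is not triggered, every honest agent completes the session. Then rule 2 cannot apply to a link between honest agents, and rule 3 cannot apply to an honest agent. Thus every deleted link touches $B$. Rule 3 cannot apply to an agent without links either, so each failed session deletes a link. One of the $|E|+1$ sessions therefore succeeds.

Consider a session in which all honest agents complete Step 2. Put

$$\mathcal Y=\sum_{b\in B}\operatorname{im}W_b,\qquad d=\sum_np_n-\sum_{n\notin B}W_nr_n,\qquad d'=\sum_np_n'-\sum_{n\notin B}W_nr_n' .$$

These are determined before $c$ is drawn. If the session succeeds, sum the identities tested by rule 3. The terms $\bar q_{nl}$ cancel by rule 2, which leaves

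$$d'+cd=\sum_{b\in B}W_b\bar r_b\in\mathcal Y .$$

If $d\notin\mathcal Y$, this holds for at most one value of $c$. So, with probability one, $d\in\mathcal Y$ in every successful session. Writing $d=\sum_{b\in B}W_br_b$ gives the required extension. ∎

### A.3 Proof of Lemma 3

Fix a protected pair $(C,m)$ and a set of dead links. We give the coalition additional power: it plays the coordinator, may deliver different announcements to different agents, and reads every report. It can then simulate the real coordinator and all relayed traffic.

The agents outside $C$ carry only their measurements from one session to the next. It therefore suffices to bound the total variation for one session by $N|\delta|/\sigma$, conditionally on the coalition's randomness and earlier view. Under this conditioning, the outcome of Step 1 is fixed and is the same for both data vectors.

*Cells.* Let $n\notin C$ survive Step 1, having received $F$. Let $U$ be its piece of $(V,F)-C$. An agent survives a round only if all its neighbors in $F$ sent it the same value in that round. By induction on $k$, an agent at distance $k$ from $n$ within $U$ received $F$ and was running at the end of round $N-k$.

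Since $k\le N-1$, all members of $U$ received $F$ and survived round 1. In particular, all links of $F$ inside $U$ are live. Call such a set $U$ a *cell*. Distinct cells are disjoint. Agents outside $C$ that lie in no cell have stopped, and reveal nothing about their data.

The same induction applies to Step 3. If any member of a cell $U$ survives that announcement, all members received the same challenge $c_U\in[0,1]$. If none survives, put $c_U=0$.

*An invisible shift.* Fix a cell $U$, with its link set $F$ and projector $W$. By the definition of the split space, $W\mathbf 1_{m,U}=0$. Choose a spanning tree of $U$ in $F$. For a tree link $\{n,l\}$, let $S_{nl}$ be the side of that link containing $l$, and put $\varphi_{nl}=W\mathbf 1_{m,S_{nl}}$. Then

$$\varphi_{ln}=-\varphi_{nl},\qquad W\mathbf 1_{m,\{n\}}+\sum_l\varphi_{nl}=0,\qquad\|\varphi_{nl}\|^2\le N .$$

Let $\xi_U$ collect the variables $r_n,g_{nl}$ of the members of $U$, and let $\xi_U'$ collect their primed copies. We regard these variables as drawn even by agents that have stopped.

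Define a shift $h_U$ of $\xi_U$ as follows. Add $\mathbf 1_{m,U}$ to $r$. For each tree link with an endpoint that survived Step 1, choose one such endpoint $n$ and add $\varphi_{nl}$ to $g_{nl}$. Every running member $n$ then has $q_{nl}$ changed by $\varphi_{nl}$ on each of its tree links. So the shift changes no reported $p_n$ and no mask sent to $C$.

Stack these vectors over all cells as $\xi$, $\xi'$, and $h$. Then $\|h\|^2\le N+(N-1)N=N^2$.

*Comparison.* Compare two runs:

- data $\mathbf y$, with randomness $(\xi,\xi')$;
- data $\mathbf y+\delta\mathbf H\mathbf 1_{m,V}$, with randomness $(\xi-\delta h,\xi')$.

By (1), the second is within $N|\delta|/(2\sigma)$ of a correctly randomized run on its data. In the two runs, all $z_n$, $p_n$, $p_n'$, and all masks sent to $C$ coincide. So the views coincide up to the final reports of Step 3.

Up to that point, the view depends on $\xi'$ only through its projection orthogonal to $\operatorname{span}\{h_U\}$. Condition on this projection and on $\xi$. This fixes the challenges $c_U$ and the set of surviving agents. The rest of $\xi'$ remains an isotropic Gaussian vector on $\operatorname{span}\{h_U\}$.

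The final reports from $U$ are a fixed function of $\xi_U'+c_U\xi_U$ in the first run. In the second, they are the same function of $\xi_U'+c_U\xi_U-c_U\delta h_U$. The vectors $h_U$ are orthogonal and $0\le c_U\le1$, so (1) bounds the total variation by another $N|\delta|/(2\sigma)$. Adding the two terms and summing over the $|E|+1$ sessions proves the lemma. ∎

### A.4 Proof of Proposition 1

Let $C\cap\mathcal J_m=\emptyset$. Add $\delta\mathbf H\mathbf 1_{m,V}$ to the data and $\delta\mathbf 1_{m,V}$ to $x(0)$. By induction, every later state outside $C$ changes by $\delta\mathbf 1_{m,V}$, because all innovations and all differences between shared entries are unchanged. No message to $C$ contains an $m$-entry, so its view is unchanged for any strategy. Applying (1) to $x(0)$ proves confidentiality.

For convergence, put $e_t=x(t)-\iota\theta$ and $\eta_t=\alpha_t\gamma_t$. Then

$$e_{t+1}=e_t-\beta_t\mathbf Le_t+\eta_t\mathbf H^\intercal w_t,\qquad w_t=\gamma_t^{-1}\operatorname{sat}_{\gamma_t}(\mathbf a-\mathbf He_t)\in[-1,1]^P .$$

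Decompose $e_t=\bar e_t+\hat e_t$ orthogonally, with $\bar e_t\in\ker\mathbf L=\mathcal X_0$. For some $\mu>0$ and all large $t$,

$$\|\hat e_{t+1}\|\le(1-\mu\beta_t)\|\hat e_t\|+O(\eta_t).$$

Since $\eta_t=o(\beta_t)$ and $\sum_t\beta_t=\infty$, we get $\hat e_t\to0$.

For any $u\in\mathbb R^M$, duality gives $\|\mathcal H_{\mathcal A}u\|_1\le\Delta_{\mathcal A}\|u\|$. Because the rows have unit norm,

$$\|u\|\,\|\mathcal H_{\mathcal N}u\|_1\ge\|\mathcal H_{\mathcal N}u\|^2\ge\lambda_{\min}(\mathcal H_{\mathcal N}^\intercal\mathcal H_{\mathcal N})\|u\|^2 .$$

On an unattacked row $p$, we have $[w_t]_p[\mathbf He_t]_p\le-|[\mathbf He_t]_p|+\gamma_t$. Writing $\bar e_t=\iota u_t$, we obtain, for some $\kappa>0$,

$$\langle w_t,\mathbf H\bar e_t\rangle\le\|\mathcal H_{\mathcal A}u_t\|_1-\|\mathcal H_{\mathcal N}u_t\|_1+o(1)\le-\kappa\|\bar e_t\|+o(1).$$

Consequently,

$$\|\bar e_{t+1}\|^2\le\|\bar e_t\|^2-2\eta_t\big(\kappa\|\bar e_t\|-o(1)\big).$$

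Fix $\zeta>0$. For large $t$, the squared norm drops by at least $\kappa\zeta\eta_t$ whenever $\|\bar e_t\|\ge\zeta$. We have $\sum_t\eta_t=\infty$ because $\tau_1+\tau_\gamma\le1$, and $\|\bar e_{t+1}-\bar e_t\|=O(\eta_t)\to0$. Hence $\limsup_t\|\bar e_t\|\le\zeta$. Since $\zeta$ was arbitrary, $e_t\to0$. ∎
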